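# A Proof by Matrix Inversion of Mangasarian's Error Bound for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a solvable system of linear inequalities and equalities, Mangasarian bounded the ∞-norm distance from a point to the solution set by an explicit constant times any given norm of the residual. The constant is a maximum over the vertices of a polyhedron. We give a short self-contained proof with the same constant and the same hypotheses. The vertex previously supplied by linear programming theory is obtained from the column sums of the inverse of one square matrix. For monotonic norms, and when the origin is not a solution, the condition number bound follows at once.

**AMS Subject Classifications:** 15A39, 90C05, 65F35

**Key Words:** Hoffman bound, condition number, minimally infeasible system, M-matrix

## SIGNIFICANCE AND EXPLANATION

A point that nearly satisfies a solvable system of linear constraints lies near an exact solution. Explicit estimates of this distance are usually derived from optimization theory. We derive one such estimate from elementary linear algebra and a comparison of signs.

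## 1. Introduction

For a nonsingular system of linear equations, an error bound comes from applying the inverse matrix to the residual. Our purpose is to show that one matrix inversion also accounts for the error bound for a solvable system

$$Ax\le b,\qquad Cx=d, \tag{1}$$

with $A\in R^{m\times n}$, $C\in R^{k\times n}$, $b\in R^m$ and $d\in R^k$.

Hoffman [8] showed that the distance to the solution set is at most a constant times the size of the residual. Mangasarian [10, Theorem 1] gave an explicit constant and built a condition number on it. His proof takes a nearest solution, invokes the strong duality theorem of linear programming, and uses the theorem that the dual optimum is attained at a vertex. A brief estimate then finishes it. The work lies in the two quoted theorems. Strong duality is usually deduced from the Farkas lemma, whose short geometric proof [9] needs a minimal support argument, compactness and a projection. Later treatments of explicit Hoffman constants use duality [1, 7], Ekeland's variational principle [6], or polyhedral set-valued mappings [12].

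The proof in Section 2 replaces the nearest point, strong duality and the optimal vertex by a single lemma, proved in full. One formula, $\lambda^T=e^TM^{-1}$, produces the multipliers, shows that they are nonnegative, and shows that after scaling they form a vertex. There is no limit, separation argument, pivoting or induction on the constraints. From linear algebra we need only that a square matrix with trivial null space is invertible, and that linear equations with independent rows are solvable. Section 3 deduces the relative error bound [10, Theorem 2].

The statement of our lemma is classical. It combines the Farkas lemma with the structure of minimally infeasible systems found by Motzkin [11] and Fan [3]. Gleeson and Ryan [5] related such systems to vertices. The closest earlier argument known to us is that of Conforti, Di Summa and Zambelli [2], presented as a proof of the Farkas lemma by von Stengel [14, Section 10]. It also starts from a minimally infeasible system. It then shows by induction that the corresponding equations are minimally infeasible, and applies the alternative for linear equations. We bypass that induction by combining two old devices. One is the choice of a point for each omitted constraint, as in Radon's proof of Helly's theorem [13]. The other is a sign argument from the theory of M-matrices (see Fiedler and Pták [4]). Our contribution is this combination, which we have not seen elsewhere. The closing estimate (10) is Mangasarian's.

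Our notation follows [10]. Vector inequalities, the absolute value $|t|$ and the positive part $t_+$ are taken componentwise. The letter $e$ stands for a vector of ones, and $M_i$ for row $i$ of a matrix $M$. The dual of a norm $\|\cdot\|_\beta$ is $\|z\|_\beta^*=\max\{z^Tt\mid \|t\|_\beta=1\}$, so that $z^Tt\le\|z\|_\beta^*\|t\|_\beta$. A vertex of a polyhedron is a point of it that is not the midpoint of two distinct points of it.

## 2. Absolute Error for a System of Inequalities and Equalities

Let $S$ be the solution set of (1), and let $V$ be the set of vertices of

$$Q=\{(u,v,w,y,\zeta)\ge0 \mid u-v-A^Tw-C^T(y-e\zeta)=0,\ \ e^Tu+e^Tv=1\}, \tag{2}$$

where $u,v\in R^n$, $w\in R^m$, $y\in R^k$ and $\zeta\in R$.

**Theorem 1** (Mangasarian). *Suppose that $S\neq\emptyset$. For any norm $\|\cdot\|_\beta$ on $R^{m+k}$ put*

$$\mu_{\beta\infty}(A,C):=\max\{\|w,\,y-e\zeta\|_\beta^*\mid (u,v,w,y,\zeta)\in V\}. \tag{3}$$

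*Then every $x\in R^n$ admits a point $p(x)\in S$ with*

$$\|x-p(x)\|_\infty\le\mu_{\beta\infty}(A,C)\,\|(Ax-b)_+,\,Cx-d\|_\beta. \tag{4}$$

**Remark 1.** The maximum in (3) is over a finite nonempty set. If two distinct points of $Q$ have their zeros in the same positions, the segment joining them extends in $Q$ beyond both ends, so neither is a vertex. Hence $V$ is finite. It contains the point with $u_1=v_1=\frac12$ and all other components zero.

The proof rests on the following lemma.

**Lemma 1.** *If a finite system $Gh\le g$ has no solution $h$, then there is a vector $\lambda$ such that*

*(i) $\lambda\ge0$, $\ \lambda^TG=0$ and $\lambda^Tg<0$;*

*(ii) every $\nu$ with $\nu^TG=0$ that vanishes wherever $\lambda$ does is a multiple of $\lambda$.*

**Proof.** Keep a smallest unsolvable subsystem, and give the discarded rows zero multipliers. We may thus assume that for each $j$ some point $h^j$ satisfies all the inequalities except the $j$th. Let $H$ have columns $h^j$. The square matrix

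$$M:=GH-ge^T$$

has columns $Gh^j-g$, so its off-diagonal entries are nonpositive. We claim that

$$Mt\le0\quad\text{implies}\quad t\le0. \tag{5}$$

Let $Mt\le0$ and fix $i$. If $t_i\le0$, the nonnegative vector $t_+$ has $i$th component zero, so $M_it_+\le0$. If $t_i>0$, the nonnegative vector $t_+-t$ has $i$th component zero, so $M_it_+\le M_it\le0$. Hence $Mt_+\le0$, that is,

$$G(Ht_+)\le(e^Tt_+)\,g.$$

If $t_+$ were nonzero, $Ht_+/e^Tt_+$ would solve $Gh\le g$. This proves (5).

Applying (5) to $\pm t$ when $Mt=0$ shows that $M$ is invertible. Applying it to the columns of $-M^{-1}$ shows that $M^{-1}\ge0$. Put

$$\lambda^T:=e^TM^{-1}\ge0.$$

Whenever $\nu^TG=0$ we have $\nu^TM=-(\nu^Tg)e^T$, and therefore

$$\nu=-(\nu^Tg)\,\lambda. \tag{6}$$

This gives (ii). Some such $\nu$ is nonzero, since otherwise $G$ would have independent rows and $Gh=g$ would be solvable. For that $\nu$, (6) gives $\nu^Tg\ne0$ and $\lambda=-\nu/\nu^Tg$. Thus $\lambda^TG=0$ and $\lambda^Tg=-1$. □

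**Proof of Theorem 1.** Write $r=Ax-b$ and $s=Cx-d$, and let $\rho$ be the right side of (4). Let $Gh\le g$ consist of

$$-h\le\rho e,\qquad h\le\rho e, \tag{7}$$

$$Ah\le-r,\qquad Ch\le-s,\qquad -e^TCh\le e^Ts. \tag{8}$$

Here (7) says that $\|h\|_\infty\le\rho$. Since a nonpositive vector with nonnegative sum is zero, (8) says that $x+h\in S$. So any solution $h$ gives the required point $p(x)=x+h$.

Suppose there is no solution. Take $\lambda=(u,v,w,y,\zeta)$ from Lemma 1, partitioned according to the five groups of inequalities. We have $(u,v)\ne0$, for otherwise a solution $h$ of (8), which exists because $S\ne\emptyset$, would give $0=\lambda^TGh\le\lambda^Tg<0$. Scale $\lambda$ so that $e^Tu+e^Tv=1$. Then (i) says that $\lambda\in Q$ and

$$\rho<w^Tr+(y-e\zeta)^Ts. \tag{9}$$

If $\lambda$ is the midpoint of two points of $Q$, both vanish wherever $\lambda$ does. By (ii) they are multiples of $\lambda$, and by the normalization they equal $\lambda$. Hence $\lambda\in V$. Since $w\ge0$,

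$$w^Tr+(y-e\zeta)^Ts\ \le\ w^Tr_++(y-e\zeta)^Ts\ \le\ \|w,\,y-e\zeta\|_\beta^*\,\|r_+,s\|_\beta\ \le\ \rho. \tag{10}$$

This contradicts (9). □

**Remark 2.** The duality statement quoted in [10] comes out as a by-product:

$$\min_{p\in S}\|x-p\|_\infty=\max_V\,\{w^Tr+(y-e\zeta)^Ts\}. \tag{11}$$

Indeed, if we take $\rho$ to be the right side of (11), then (9) is again impossible at a vertex, so (7)–(8) is solvable. Conversely, any $p\in S$ and any point of $Q$ satisfy

$$w^Tr+(y-e\zeta)^Ts\le(u-v)^T(x-p)\le\|x-p\|_\infty.$$

In particular $p(x)$ may be chosen as a nearest point of $S$ in the ∞-norm, the same for every $\beta$.

Other norms on $R^n$ are handled as in [10].

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\|\cdot\|_\gamma$ be a norm on $R^n$ with $\|\cdot\|_\gamma\le\alpha_{\gamma\infty}\|\cdot\|_\infty$, and put $\mu_{\beta\gamma}(A,C)=\alpha_{\gamma\infty}\,\mu_{\beta\infty}(A,C)$. Then*

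$$\|x-p(x)\|_\gamma\le\mu_{\beta\gamma}(A,C)\,\|(Ax-b)_+,\,Cx-d\|_\beta. \tag{12}$$

**Proof.** Multiply (4) by $\alpha_{\gamma\infty}$. □

## 3. Relative Error for Linear Systems and Linear Programs

For completeness we derive the condition number bound, by the argument of [10]. Let $\|\cdot\|_\beta$ also denote a norm on $R^n$ and the subordinate matrix norm. A norm is monotonic if $|a|\le|a'|$ implies $\|a\|\le\|a'\|$.

**Theorem 2** (Mangasarian). *Suppose that $S\ne\emptyset$, that $\|\cdot\|_\beta$ is monotonic on $R^{m+k}$, and that $((-b)_+,d)\ne0$. Then every $x\in R^n$ admits a nonzero $p(x)\in S$ with*

$$\frac{\|x-p(x)\|_\beta}{\|p(x)\|_\beta}\le\mu_{\beta\beta}(A,C)\left\|\begin{pmatrix}A\\C\end{pmatrix}\right\|_\beta\frac{\|(Ax-b)_+,\,Cx-d\|_\beta}{\|(-b)_+,\,d\|_\beta}. \tag{13}$$

**Proof.** Take $p=p(x)$ from Theorem 1. From $-b\le-Ap$ we get $(-b)_+\le|Ap|$, and also $d=Cp$. By monotonicity,

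$$0<\|(-b)_+,\,d\|_\beta\le\|Ap,\,Cp\|_\beta\le\left\|\begin{pmatrix}A\\C\end{pmatrix}\right\|_\beta\|p\|_\beta.$$

So $p\ne0$, and (13) follows from (12) with $\gamma=\beta$. □

Finally, the optimality conditions of the linear program $\min\{c^Tz\mid Dz\ge f,\ z\ge0\}$ are

$$D^T\pi\le c,\qquad -Dz\le-f,\qquad -(z,\pi)\le0,\qquad c^Tz-f^T\pi\le0.$$

They have the form (1) in the unknown $(z,\pi)$, with no equalities. When they are solvable, Theorems 1 and 2 and Corollary 1 specialize to the bounds for linear programs in [10, Theorems 4 and 5]. The relative bound requires a monotonic norm and $((-c)_+,f_+)\ne0$, the latter so that its denominator is nonzero.
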